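# The Cost of Rao-Blackwellised Particle Filtering with Many Strongly Mixing Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rao-Blackwellisation confines Monte Carlo sampling to a small top-level process. We determine how far this overcomes the curse of dimensionality when that process drives $d$ conditionally independent components which mix strongly, at rate $\lambda$, and have bounded likelihood ratios. The top level need not mix, and its influence need not be weak. For arbitrary data, the number of top-level particles required is $d^{(\log K)/\lambda}$ for a top level with $K$ states, and $\exp\{r\log^2 d/(2\lambda)\}$ for a top level in $[0,1]^r$ with Lipschitz log-densities. For data generated by the model, $d$ is replaced by $\sqrt d$. These orders hold up to a factor $1+o(1)$ in the exponent and polynomial factors in the horizon and accuracy. They are attained with local particle filters of size about $d$. Filters which only select and extend trajectories cannot improve on them over this model class, even with exact local filters. Under standard complexity hypotheses, no algorithm runs in polynomial time for a scalar continuous top level, or for binary models with three levels and unbounded group sizes.

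**Keywords:** Computational Complexity; Hierarchical Models; Monte Carlo Method; Optimal Filtering; Rao-Blackwellisation

## 1. INTRODUCTION

Let $\{X_n\}_{n\ge1}$ be a hidden Markov process on $\mathcal X$, called the top level, with transition densities $a_n$ relative to a measure $\nu$. It drives $d\ge2$ hidden components $Z_n^k$, each with its own observation $Y_n^k$. The initial states $x_0,z_0$ are known, and the joint density is

$$p(x_{1:T},z_{1:T},y_{1:T})=\prod_{n=1}^T a_n(x_n|x_{n-1})\prod_{k=1}^d f_n^k(z_n^k|z_{n-1}^k,x_n)\,g_n^k(y_n^k|z_n^k,x_n).\tag{1}$$

Regime-switching panels and dynamic factor models have this form. We wish to approximate the likelihood $p(y)=p(y_{1:T})$ and the joint posterior $\pi$ of $(X_{1:T},Z_{1:T})$.

We assume throughout that there are constants $\kappa>1$ and $\beta\ge1$ such that, for all arguments,

$$f_n^k(z'|z,x)\le\kappa f_n^k(z'|\tilde z,x),\qquad 0<g_n^k(y|z,x)\le\beta g_n^k(y|\tilde z,x).\tag{2}$$

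Put $\rho=(\kappa-1)/(\kappa+1)$ and $\lambda=\log(1/\rho)$. There are two settings.

- **(F)** $\mathcal X$ has $K\ge2$ elements, $\nu$ is counting measure, and the $a_n$ are arbitrary. We write $\alpha=(\log K)/\lambda$.
- **(C)** $\mathcal X=[0,1]^r$, $\nu$ is Lebesgue measure, and $\log a_n$, $\log f_n^k$, $\log g_n^k$ are $L$-Lipschitz, for the supremum norm, in each top-level argument.

Standard particle filters can need exponentially many particles in $d$ [Bengtsson et al., 2008]. A Rao-Blackwellised particle filter (RBPF) samples only $X_{1:n}$ and attaches exact conditional filters to each sample [Doucet et al., 2000, Montemerlo et al., 2002]. Chen et al. [2011] replaced the conditional filters by local particle filters. Johansen et al. [2012] gave a version, the ARBPF, which is consistent for every fixed local sample size. They asked what such an approximation gains, and argued that the local sample size need not grow with time. They also singled out finite top levels as promising and suggested using more than two levels.

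Existing theory does not say how these methods scale. Variance comparisons [Chopin, 2004] give no rate in $d$. Stability results for path-dependent potentials [Chopin et al., 2011] rely on bounds for the weights, which here vary by factors exponential in $d$. Localised filters [Rebeschini and van Handel, 2015, Rimella and Whiteley, 2022] are biased, and their guarantees need bounded neighbourhoods and decay of correlations. The polynomial bounds of Beskos et al. [2017] concern special independent or spatially Markov models. Rimella et al. [2023] use conditional independence given a common input to build proposals, which they assess empirically. The hardness result of Lerner and Parr [2001] for conditionally Gaussian models imposes no mixing.

Our main contribution is to determine the number of top-level particles that is necessary and sufficient for model (1).

| Top level | Arbitrary data | Data generated by the model |
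|---|---|---|
| (F) | $d^{\alpha}$ | $d^{\alpha/2}$ |
| (C) | $\exp\{r\log^2d/(2\lambda)\}$ | $\exp\{r\log^2d/(8\lambda)\}$ |

The entries are worst cases over the model class. They hold up to a factor $1+o(1)$ in the exponent and polynomial factors in $T$ and the accuracy. The ARBPF with one local filter per component attains the last column (Theorem 1), and a stratified version attains the middle column (Theorem 2). No filter which only selects and extends top-level trajectories does better (Theorem 3). In this sense, replacing exact conditional filters by particle filters loses nothing at the top level.

Under complexity hypotheses, the main distinctions apply to all algorithms (Theorems 4 and 5). A finite top level has polynomial cost, with exponent between $\alpha$ and $\alpha+2$ when $\alpha>1$. A continuous top level has quasi-polynomial cost, even if it is scalar. A third level with unbounded group sizes makes likelihood approximation NP-hard.

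We assume no stability of the joint filter. Accordingly, the top-level sample size grows polynomially with $T$, and we claim no time-uniform error bound.

## 2. EXACT APPROXIMATION WITH MANY LOCAL FILTERS

### 2.1 Product-Form Approximate Rao-Blackwellised Particle Filter

A *particle* consists of a weight $W$, a path $X_{1:n}$ and $d$ local filters $\hat\eta_n^k$. Each local filter is a normalised weighted sample of $M$ paths of one component.

Given $x_n$, a *local step* draws $M$ paths independently from $\hat\eta_{n-1}^k$, extends them using $f_n^k$, and weights them by $g_n^k$. It returns $\hat\eta_n^k$ and the average $\hat p_n^k$ of the unnormalised weights.

**Algorithm 1** Product-form ARBPF

*At time $n=0$*

- Create $N$ particles with weight $1/N$ and local filters $\delta_{z_0^k}$.

*At times $n\ge1$*

- Give each particle one child. Sample $X_n\sim a_n(\cdot|X_{n-1})$, perform $d$ independent local steps, and assign the weight $W\prod_k\hat p_n^k$.
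- Draw $N$ children independently in proportion to their weights. Share the total weight equally among them.

This is the bootstrap form of the algorithm of Johansen et al. [2012], with the local estimates combined in product form; see Kuntz et al. [2022] for such estimators. Its output is the following measure, formed from the children at time $T$:

$$\hat\gamma=\sum W\,\delta_{X_{1:T}}\otimes\hat\eta_T^1\otimes\cdots\otimes\hat\eta_T^d.\tag{3}$$

We measure its error by

$$\mathsf e(y)=\sup_{0\le F\le1}\mathbb E\min\{1,\,|\hat\gamma(F)/p(y)-\pi(F)|\},$$

where $F$ ranges over measurable functions of the whole hidden trajectory. The choice $F=1$ controls the relative error of the likelihood estimate. By the triangle inequality, the law of a draw from $\hat\gamma/\hat\gamma(1)$ is within $2\mathsf e(y)$ of $\pi$ in total variation.

### 2.2 Stratified Approximate Rao-Blackwellised Particle Filter

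The components remember the top level with a precision that decays geometrically. We group paths accordingly.

For a *resolution* $u>1$, let $w=\lceil(\log u)/\lambda\rceil$ and define partitions $\mathcal P_0,\dots,\mathcal P_{w-1}$ of $\mathcal X$.

- In (F), all cells are singletons, and we put $\delta_j=L=0$.
- In (C), $\mathcal P_j$ consists of dyadic cubes of side $\delta_j$, the largest power of two not exceeding $1/(uw\rho^j)$.

In both settings let $K=|\mathcal P_0|$. The *stratum* of $x_{1:n}$ lists the $\mathcal P_j$-cell of $x_{n-j}$ for $0\le j<\min(w,n)$. There are at most $S(u)=\prod_j|\mathcal P_j|\le K^w$ strata, and

$$u^\alpha\le S(u)\le Ku^\alpha\ \text{ in (F)},\qquad \log S(u)=\frac{r\log^2u}{2\lambda}+O(\log u\log\log u)\ \text{ in (C)}.$$

The partitions are nested. Hence the stratum at time $n$ is determined by the stratum at time $n-1$ and the $\mathcal P_0$-cell of $x_n$. Each stratum has at most $\prod_j|\mathcal P_j|/|\mathcal P_{j+1}|=K$ predecessors, where $|\mathcal P_w|=1$.

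**Algorithm 2** Stratified ARBPF, with resolution $u=d$

*At time $n=0$*

- Initialise as in Algorithm 1.

*At times $n\ge1$*

- Give each particle one child for every cell $I\in\mathcal P_0$. Sample $X_n$ uniformly in $I$, perform $d$ independent local steps, and assign the weight $W\nu(I)a_n(X_n|X_{n-1})\prod_k\hat p_n^k$.
- Within each stratum, draw $N$ children independently in proportion to their weights (uniformly if all are zero). Share that stratum's total weight equally among them.

The output is again (3). Grouping hypotheses by recent history goes back to the pseudo-Bayes filters that followed Ackerson and Fu [1970]. Enumerating successors is as in Fearnhead and Clifford [2003], and resampling within bins is as in Huber and Kim [1996].

### 2.3 Validity of the Algorithms

In this section $C$ denotes constants depending only on $\kappa,\beta,L$. The proofs also show that both algorithms are exact approximations. That is, $\mathbb E\hat\gamma=p(y)\pi$ for all $N$ and $M$, and $\mathsf e(y)\to0$ as $N\to\infty$ for every fixed $M\ge1$.

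**Theorem 1.** *Assume (2) and either (F) or (C). Let $Y_{1:T}$ be generated by the model and let $0<\varepsilon<1$. If $M\ge d$ and $N\ge C\,S(\sqrt d)\,T^5\varepsilon^{-6}$, then Algorithm 1 satisfies $\mathbb E\,\mathsf e(Y)\le\varepsilon$.*

**Theorem 2.** *Assume (2) and either (F) or (C). If $N\ge2$ and $M\ge2dw\log(KN)$, then Algorithm 2 satisfies $\mathsf e(y)\le C\sqrt{T/N}$ for every $y_{1:T}$.*

Algorithm 2 holds at most $S(d)N$ particles and simulates at most $TKS(d)NdM$ local states. Up to logarithmic factors, error $\varepsilon$ therefore costs $O(d^{\alpha+2}T^2\varepsilon^{-2})$ in (F) and $S(d)^{1+o(1)}T^2\varepsilon^{-2}$ in (C).

***Preliminaries.*** Fix a component and a top-level path, and write

$$Q_t(z,dz')=f_t^k(z'|z,x_t)g_t^k(y_t^k|z',x_t)\,dz',\qquad Q_{t,n}=Q_{t+1}\cdots Q_n.$$

Call a positive function $h$ *flat* if $\sup h\le\kappa\inf h$. By (2), $Q_th$ is flat for every bounded positive $h$.

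The Hilbert distance between two positive functions, or two measures, is the oscillation of the logarithm of their ratio. Birkhoff's theorem states that a positive kernel whose image has diameter $\Delta$ contracts this distance by the factor $\tanh(\Delta/4)$ [Birkhoff, 1957, Le Gland and Oudjane, 2004]. Here $\Delta\le2\log\kappa$, so $Q_t$ and $f_t^k$ contract by the factor $\rho$.

**Lemma 1.** *Take two paths of length $n$ in the same stratum at resolution $u$. Run the exact local recursion along each, from arbitrary laws at time $n-w$ if $n\ge w$, and from $z_0^k$ at time $0$ otherwise. At time $n$ the two filters, and the two predictors, are within Hilbert distance $C/u$.*

*Proof.* Different initial laws contribute at most $2\log\kappa$ after one step. Moving $x_{n-j}$ within its cell multiplies the kernel by a factor within $e^{\pm2L\delta_j}$, which adds at most $4L\delta_j$ to the distance. After contraction, the total is at most

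$$2\rho^{w-1}\log\kappa+4L\sum_{j<w}\rho^j\delta_j\le(2\rho^{-1}\log\kappa+4L)/u.\qquad\square$$

The next lemma uses the standard telescoping argument [Del Moral, 2004]. Karjalainen et al. [2023] give related bounds for conditional particle filters.

**Lemma 2.** *Run a local particle filter and the exact local filter along a fixed path, from the same arbitrary law at time $n_0$. Let $\hat\eta_n$ and $\eta_n$ be the results. For flat $h$ and $|s|\ge1$,*

$$\mathbb E\big[\{\hat\eta_n(h)/\eta_n(h)\}^s\big]\le\exp(Cs^2/M).$$

*This remains true if, at each step, one of the $M$ new particles is drawn from an arbitrary law.*

*Proof.* Put $\Psi_t=\hat\eta_t(Q_{t,n}h)/\hat\eta_t(Q_{t,n}1)$ and $J_t=\log(\Psi_t/\Psi_{t-1})$. The logarithm of the ratio in question is $\sum_{t=n_0+1}^nJ_t$.

Condition on the past at step $t$. Let $A$ and $B$ be the functions $g_tQ_{t,n}h$ and $g_tQ_{t,n}1$, each normalised to have mean one under the sampling law. Then $J_t=\log(\bar A/\bar B)$, where bars denote averages over the new particles.

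Both functions lie between $1/(\beta\kappa)$ and $\beta\kappa$. Their Hilbert distance is at most $\rho^{n-t}\log\kappa$ and their means agree, so $|\log(A/B)|\le\rho^{n-t}\log\kappa$.

The ratio $\bar A/\bar B$ is a weighted average of values of $A/B$, with weights at most $C/M$. Changing one particle therefore changes $J_t$ by at most $C\rho^{n-t}/M$. Moreover,

$$|J_t-(\bar A-\bar B)|\le C\{(\bar A-\bar B)^2+|\bar A-\bar B|\,|\bar B-1|\},$$

so the conditional mean of $J_t$ is at most $C\rho^{n-t}/M$ in absolute value. The bounded differences inequality gives

$$\mathbb E[e^{sJ_t}\mid\text{past}]\le\exp(C\rho^{n-t}s^2/M).$$

Replacing one particle only alters $C$. Multiply these bounds over $t$. $\square$

For a particle or child at time $n$, define its *value* $v^F$ as follows. Draw the component paths from its local filters, continue all paths to time $T$ under the prior, and take the expectation of $F\prod_{t>n}\prod_kg_t^k/p(y)$. Then $0\le v^F\le v:=v^1$, and

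$$v=\frac1{p(y)}\int\prod_{t>n}a_t(x_t|x_{t-1})\prod_k\hat\eta_n^k(h^k)\,\nu(dx_{n+1:T}),\qquad h^k=Q^k_{n,T}1.\tag{4}$$

The functions $h^k$ are flat, and depend on the top level only through $x_{n+1:T}$.

A local step satisfies $\mathbb E[\hat p_n\hat\eta_n\mid\text{past}]=\hat\eta_{n-1}Q_n$, also on path space. Hence, in both algorithms, $\Gamma^F=\sum Wv^F$ is a martingale through every extension and every resampling step. It starts at $\pi(F)$ and ends at $\hat\gamma(F)/p(y)$. This proves unbiasedness.

***Proof of Theorem 1.*** Following Johansen et al. [2012], regard Algorithm 1 as an ordinary particle filter for the chain $\Xi_n$ that comprises $X_{1:n}$ and all its local variables. Its potentials are $G_n=\prod_k\hat p_n^k$.

Let $\bar\pi$ be the law of this chain tilted by $\prod_{n\le T}G_n/p(y)$. The law of $\Xi_n$ under $\bar\pi$ has density

$$\Lambda_n=p(y_{1:n-1})\,G_n\,v(\Xi_n)$$

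relative to its law tilted by $\prod_{t<n}G_t/p(y_{1:n-1})$. We reduce the error to a tail bound for $\Lambda_n$, by a truncation like that used for importance sampling by Chatterjee and Diaconis [2018].

*Step 1: truncation.* For $B,\delta>0$ we claim that

$$\mathsf e(y)\le2\bar\pi(\max_n\Lambda_n>B)+T\delta+\{TB/(\delta N)\}^{1/2}.\tag{5}$$

Let $\hat F(\Xi_T)$ be the integral of $F$ against the particle's product measure, so that $\bar\pi(\hat F)=\pi(F)$. Put $F'=\hat F\,1\{\max_n\Lambda_n\le B\}$. By unbiasedness, replacing $\hat F$ by $F'$ in both the estimate and the target costs at most the first term of (5).

The function $\phi_n=\Lambda_n\,\bar\pi(F'|\Xi_n)$ lies in $[0,B]$. Let $A_n$ be the total weight at time $n$ divided by $p(y_{1:n})$, so that $\mathbb EA_n=1$. Summing over children,

$$\Gamma'_n=A_{n-1}N^{-1}\sum_i\phi_n(\Xi_n^i)$$

is a nonnegative martingale. It starts at $\bar\pi(F')$ and ends at the estimate of that quantity. Its $n$th conditional variance is at most $A_{n-1}B\Gamma'_{n-1}/N$.

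Discard the increments for which $A_{n-1}>1/\delta$. This changes the result with probability at most $T\delta$. The remaining increments have total variance at most $TB/(\delta N)$, which proves (5). For fixed $y$ the $\Lambda_n$ are bounded, so (5) also gives consistency for every $M$.

*Step 2: the local filters.* With exact local filters, $\Lambda_n$ would equal

$$\Lambda_n^*=\frac{p(y_{n:T}|x_{1:n},y_{1:n-1})}{p(y_{n:T}|y_{1:n-1})}.$$

We claim that $\bar\pi(\Lambda_n/\Lambda_n^*)\le C$.

Given $X_{1:T}$, the local filters are independent under $\bar\pi$. Each is tilted by the final value of the martingale $\hat p_1\cdots\hat p_t\,\hat\eta_t(Q_{t,T}1)$. Successive ratios of this martingale are averages of $M$ independent variables of mean one. The tilt therefore changes the law of just one uniformly chosen particle at each step, and Lemma 2 applies.

By (4), $\Lambda_n/\Lambda_n^*$ is a mixture, with weights depending only on $x_{1:n}$ and $y$, of products

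$$\prod_k\frac{\hat\eta_{n-1}^k(Q^k_nh^k)}{\eta_{n-1}^k(Q^k_nh^k)}\cdot\frac{\hat p_n^k\,\hat\eta_n^k(h^k)}{\hat\eta_{n-1}^k(Q^k_nh^k)}.$$

Under the tilt, the second ratio has conditional mean at most $1+\beta\kappa/M$. The first has mean at most $e^{C/M}$. Since $M\ge d$, the claim follows.

*Step 3: the memory of the components.* Now average over $Y$, so that $(X,Y)$ has the law of the model. Use strata at resolution $\sqrt d$ and fix a path $x^\sigma_{1:n}$ in each stratum $\sigma$. Let $p_\sigma$ be the density of $y_{n:T}$ given $y_{1:n-1}$ when the top level is set to this path up to time $n$.

Suppose $x_{1:n}\in\sigma$. By Lemma 1, the laws of $(Z_n^k,Y_n^k)$ given $y_{1:n-1}$ under the two paths have density ratio within $e^{\pm C/\sqrt d}$. Their $\chi^2$ divergence is thus at most $C/d$. The laws of $X_{n+1}$ have ratio at most $e^L$. Hence the two laws of $(Z_n,Y_n,X_{n+1})$ have $\chi^2$ divergence at most $C$. By data processing, so do the laws of $Y_{n:T}$.

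With $\sigma$ the stratum of $X_{1:n}$, we have

$$\Lambda_n\le\frac{\Lambda_n}{\Lambda_n^*}\cdot\frac{p(Y_{n:T}|X_{1:n},Y_{1:n-1})}{p_\sigma}\cdot\frac{\sum_{\sigma'}p_{\sigma'}}{p(Y_{n:T}|Y_{1:n-1})}.$$

The three factors have means at most $C$, $C$ and $S(\sqrt d)$. Apply Markov's inequality to each and take $B=S(\sqrt d)/\delta^3$ in (5). This gives

$$\mathbb E\,\mathsf e(Y)\le CT\delta+\{TS(\sqrt d)/(\delta^4N)\}^{1/2}.$$

The choice $\delta=\varepsilon/(2CT)$ completes the proof. $\square$

***Proof of Theorem 2.*** Let $V_n$ be the largest ratio between the values $v$ of two children in the same stratum at time $n$, and let $V_0=1$.

*Step 1: $\mathbb EV_n\le C$.* Top-level resampling selects local filters according to their errors, so Lemma 2 does not apply to the survivors directly. We apply it to every lineage that could have survived.

Give each child position an independent random seed. The seed determines $X_n$ and the local steps as a function of the parent. Put $n_0=\max(n-w,0)$. A *potential lineage* is a sequence of child positions at times $n_0+1,\dots,n$ that is compatible with the strata. Each stratum has at most $KN$ children, so the number of potential lineages is at most

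$$S(d)(KN)^w\le e^q,\qquad q=2w\log(KN)\ge2.$$

Fix a potential lineage ending in stratum $\sigma$. Apply its seeds in turn to its initial particle at time $n_0$, ignoring the intervening resampling. Given the past up to $n_0$ and the top-level draws, this produces $d$ independent ordinary local particle filters. Every actual child is the outcome of one potential lineage.

Let $v$ be the value of this outcome. Let $v_\sigma$ be the value of a fixed path in $\sigma$ equipped with its exact local filters $\eta_n^{\sigma,k}$. By (4), $v/v_\sigma$ is within a factor $e^{\pm L}$ of a fixed mixture of products

$$\prod_k\hat\eta_n^k(h^k)/\eta_n^{\sigma,k}(h^k).$$

In each factor, insert the exact filter along the lineage, started from its local filter at time $n_0$. Lemma 1 with $u=d$, Lemma 2 and Jensen's inequality give

$$\mathbb E(v/v_\sigma)^{\pm q}\le\exp(Cq+Cdq^2/M)\le e^{2Cq},$$

since $M\ge dq$. Summing over the potential lineages shows that the maxima of $v/v_\sigma$ and of $v_\sigma/v$ have $L^q$ norm at most $e^{1+2C}$. The Cauchy–Schwarz inequality then bounds $\mathbb EV_n$.

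*Step 2: conditional variances.* Write $\Gamma=\Gamma^1$. Let $\Gamma_\sigma$ and $W_\sigma$ be the contributions of stratum $\sigma$ to $\Gamma$ and to the total weight. The resampling increment of $\Gamma^F$ has conditional variance at most

$$\frac1N\sum_\sigma W_\sigma\sum_{\text{children in }\sigma}Wv^2\le\frac{V_n}N\sum_\sigma\Gamma_\sigma^2\le\frac{V_n\Gamma^2}N.$$

In an extension step, the children are conditionally independent. Given its $X_n$, a child's $Wv$ is a mixture of products of $d$ independent averages. Each average has second moment at most $1+\beta\kappa/M$ times its squared mean. By Minkowski's inequality, the conditional second moment of $Wv$ is at most $e^{\beta\kappa}$ times its squared conditional mean.

As $X_n$ ranges over its cell, that mean varies by a factor of at most $\exp\{2L(d+1)\delta_0\}\le e^{4L}$. The means of a particle's children sum to the particle's own $Wv$. The extension increment therefore has conditional variance at most

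$$C\sum_{\text{particles}}(Wv)^2\le CV_{n-1}\Gamma^2/N,$$

because the $N$ particles in a stratum have equal weights.

*Step 3: stopping.* Stop when $\Gamma$ first exceeds $2$. By Steps 1 and 2, each stopped martingale $\Gamma^F$ has variance at most $CT/N$. Taking $F=1$ shows that stopping occurs with probability at most $CT/N$. Since $\mathsf e\le1$, the theorem follows.

For arbitrary $M\ge1$, use $V_n\le e^L\kappa^d$ and the factor $(1+\beta\kappa)^d$ instead. The same argument gives $\mathsf e(y)\le e^{Cd}\sqrt{T/N}$, which proves consistency. $\square$

## 3. EXTENSIONS AND THEIR LIMITS

We now ask whether exact local filters, other algorithms or further levels can do better. The proofs are in Section 4. Throughout, $\kappa>1$ and $K$ or $r$ are fixed. The model class has $\beta=3$ and, in (C), $L=2$.

### 3.1 Other Rao-Blackwellised Filters

Call a filter *trajectory-based* if it holds a list of top-level paths after processing $y_{1:T-1}$, and its final approximation is supported on extensions of these paths. This includes the ideal RBPF, the discrete filter of Fearnhead and Clifford [2003], and Algorithms 1 and 2. It excludes methods that revise past top-level states.

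**Theorem 3.** *In each of (F) and (C), and for each $u\in\{d,\sqrt d\}$, there is a model with $T=O(\log d)$ and the following property. Suppose a draw from a trajectory-based filter has law within total variation $1/2$ of $\pi$, for every $y$ if $u=d$, or on average over model-generated data if $u=\sqrt d$. Then its list has expected size at least $S(u)^{1-o(1)}$.*

Together with Theorems 1 and 2, this establishes the table in Section 1 without any complexity hypothesis.

### 3.2 Arbitrary Algorithms

From here on $\kappa$ is rational. We use three hypotheses, all for randomised algorithms.

- **ETH:** for some $c>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{cn})$ [Impagliazzo and Paturi, 2001].
- **SETH:** for every $c<1$ there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{cn})$.
- **LPN:** let $A\in\mathbb F_2^{20n\times n}$ and $s\in\mathbb F_2^n$ be uniform, and let $e$ have independent Bernoulli$(1/4)$ entries. For some $c>0$, no algorithm running in time $O(2^{cn})$ recovers $s$ from $(A,As+e)$ with probability $1/3$. This is the exponential, linear-sample form of the noisy parity assumption of Blum et al. [1993].

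An algorithm *computes likelihoods* if, for every model in the class and every $y$, it returns $\log p(y)$ to within $1$ with probability $2/3$. It *smooths on average* if, for every model, its output has law within total variation $1/2$ of $\pi$ on average over model-generated data.

**Theorem 4.**

*(a) Assume SETH. In (F), if $1\le\alpha'<\alpha$, no algorithm computes likelihoods in time $d^{\alpha'}\mathrm{poly}(T)$.*

*(b) Assume ETH. There is $c>0$, independent of $r$ and $\kappa$, such that in (C) no algorithm computes likelihoods in time $\exp(cr\log^2d/\lambda)\,\mathrm{poly}(T)$. This holds even for independent uniform $X_n$ and binary components whose transition and observation probabilities are affine in $X_n$.*

*(c) Assume LPN. There is $c>0$, independent of $r$ and $\kappa$, such that in (C) no algorithm smooths on average in time $\exp(cr\log^2d/\lambda)\,\mathrm{poly}(T)$.*

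Under these hypotheses, the exponent in the cost of Algorithm 2 is optimal to within an additive $2$ in (F), and to within an absolute factor in (C).

### 3.3 A Third Level

In a *three-level model*, the $d$ lower variables form groups, each with one middle variable and $b$ leaves. All variables are binary. Each transition depends on the variable's own previous state and the current states of its ancestors, and satisfies the first inequality of (2). Each observation depends on a variable and its ancestors, with all probabilities in $[1/4,3/4]$.

Given the top-level path, each group is a model of type (F). Theorem 2 therefore supplies a polynomial-time conditional filter for every group. These filters cannot, in general, be combined efficiently.

**Theorem 5.** *Consider three-level models.*

*(a) For fixed $b$, likelihoods can be computed in time $d^{\kappa^{b+1}+2}\mathrm{poly}(T)$. Under SETH, for every sufficiently large even $b$, they cannot be computed in time $d^{\exp(b\rho^2/3)}\mathrm{poly}(T)$.*

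*(b) Computing likelihoods is NP-hard, even with $b=O(\log d)$.*

*(c) Under LPN, there is $c=c(\kappa)>0$ such that no algorithm smooths on average in time $\exp(cd/\log d)\,\mathrm{poly}(T)$.*

The upper bound in (a) is Theorem 2 with each group treated as one component, for which (2) holds with $\kappa^{b+1}$ and $3^{b+1}$. Thus, under SETH, the optimal exponent of $d$ is itself exponential in the group size.

## 4. EXAMPLES

In all the examples the $X_n$ are independent and uniform, and lower variables and observations take values $\pm1$. Anything left unspecified is an independent fair sign.

A *probe* on the time interval $[s,t]$ is a component with conditional means

$$\mathbb E[Z_s|X,Z_{s-1}]=\rho\varphi_s(X_s),\qquad\mathbb E[Z_j|X,Z_{j-1}]=\rho\varphi_j(X_j)Z_{j-1}\quad(s<j\le t).$$

Its only informative observation, its *report*, is $Y_t$, which has conditional mean $\varphi'(X_t)Z_t$. Here $|\varphi_j|\le1$ and $|\varphi'|\le1/2$, and $\varphi'=1/2$ unless stated otherwise. Given $X$, the report has mean

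$$\rho^{t-s+1}\varphi'(X_t)\prod_{j=s}^t\varphi_j(X_j).\tag{6}$$

A probe satisfies (2) with $\beta=3$. It satisfies (C) with $L=2$ if every nonconstant function used is 1-Lipschitz and bounded by $1/2$. Mossel and Roch [2006] used hidden chains that accumulate parities to prove hardness of learning.

### 4.1 Proof of Theorem 3

Put $\ell=\log^6d$ and $T=\lfloor\log(u/\ell)/\lambda\rfloor$. For $t<T$ write $j=T-t+1$, and define sign-valued *features* $\chi$ of $X_t$, each with an *offset* $\tau$.

- In (F), the features are $2\cdot1\{X_t=a\}-1$ for $a\in\mathcal X$, and $\tau=1$.
- In (C), they are the first $m_j=\lfloor\log_2(u\rho^j/\ell)\rfloor$ binary digits of each coordinate, and $\tau$ is the distance of that coordinate from $2^{-m_j}\mathbb Z$. Then $\tau\chi$ is 1-Lipschitz, and the offsets are independent of the digits.

The features divide the paths $x_{1:T-1}$ into equiprobable *boxes*. Their number is $K^{T-1}$ or $2^{r\sum_jm_j}$, which in both cases is $S(u)^{1-o(1)}$.

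There are $O(\log^2d)$ features. Give each of them $D\ge cd/\log^2d$ probes on $[t,T]$, with $\varphi_t=\tau\chi$ and later $\varphi_j$ equal to $1$. Each report has mean $\theta\chi$, where $\theta=\rho^j\tau/2$.

In (C), with prior probability $1-O(1/\log d)$, every offset is at least $2^{-m_j}/\log^2d$. On that event, and always in (F), we have $\theta\ge\log^4d/(2u)$.

Suppose $u=\sqrt d$. Then $D\theta^2\ge c'\log^6d$, so majority votes identify the true box with probability $1-o(1)$. The posterior therefore gives that box expected mass $1-o(1)$, and the list must meet it with probability at least $1/2-o(1)$. The list is independent of $X$, since $Y_{1:T-1}$ is pure noise. The bound follows.

Suppose $u=d$. Choose any box and set every report equal to the value of its feature on that box. Given the offsets, the posterior odds of any wrong digit or symbol are at most $e^{-2D\theta}$, which is at most $e^{-c\log^2d}$ on the event above.

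In (C), the posterior density of an offset is proportional to $\{(1+\theta)^D+(1-\theta)^D\}^{m_j}$, which is nondecreasing in $\tau$. Small offsets are thus no more likely than under the prior. Hence the chosen box has posterior mass $1-o(1)$. The list does not depend on $y_T$, so it must meet every box with probability at least $1/2-o(1)$. $\square$

### 4.2 Proof of Theorem 4(a) and Theorem 5(a), (b)

Take a $k$-SAT formula on $n$ variables. Fix a block length $\ell$, and encode $m=\lfloor\ell\log_2K\rfloor$ variables by $\ell$ consecutive symbols through a surjection $\mathcal X^\ell\to\{0,1\}^m$. Put $T=\ell\lceil n/m\rceil$.

The number $\mathcal E(x)$ of violated clauses is a sum of $\mathrm{poly}(n)$ indicators, each fixing at most $k\ell$ symbols. Write each single-symbol indicator as $(1+\chi)/2$ with $\chi=\pm1$, and expand. This expresses $2^{k\ell}\mathcal E$ as a sum, with repetitions, of $\mathrm{poly}(n)$ sign-valued products $\Phi=\prod_t\varphi_t(x_t)$.

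Put $\theta=\rho^T/2$. Give each product $D=\lceil(T\log K+3)/\theta\rceil$ probes on $[1,T]$, all reporting $-1$. Since $1-\theta\Phi=\sqrt{1-\theta^2}\exp(-\Phi\operatorname{artanh}\theta)$, the likelihood is a known constant times

$$\sum_xe^{-B\mathcal E(x)},\qquad B\ge T\log K+3.$$

This sum is at least $1$ if the formula is satisfiable, and at most $e^{-3}$ otherwise. Computing the likelihood therefore decides the formula.

The model has $d=\mathrm{poly}(n)\rho^{-T}$ components, so $d^{\alpha'}=\mathrm{poly}(n)K^{T\alpha'/\alpha}$. For large $\ell$ this is $O(2^{cn})$, with $c<1$ independent of $k$. This contradicts SETH and proves Theorem 4(a).

***A group as a probe.*** Let the middle variables $U_t$ be independent fair signs, with $U_0=1$, and let $U_T$ be reported with mean $U_T/2$. Let the $\varphi_t$ be sign-valued.

Half of the leaves serve odd times and half serve even times. A leaf serving time $t$ has mean $\rho U_{t-1}$ at time $t-1$, and mean $\rho Z_{t-1}$ at time $t$. For $t=1$ it simply has mean $\rho^2$. Its report has mean $Z_tU_t\varphi_t(X_t)/2$. Given $X$ and $U$, the group thus produces $b/2$ independent reports of mean

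$$\tfrac12\rho^2\,U_{t-1}U_t\varphi_t(X_t)\tag{7}$$

at each time $t$.

Set all leaf reports to $+1$, and put $\rho_b=\tanh\{(b/2)\operatorname{artanh}(\rho^2/2)\}$. If the middle report is $y$, the group's likelihood is a known constant times

$$2^{-T}\sum_U(1+yU_T/2)\prod_t(1+\rho_bU_{t-1}U_t\varphi_t)=1+\tfrac12y\rho_b^T\prod_t\varphi_t.$$

So the group acts as a probe with $\rho$ replaced by $\rho_b$, and $1-\rho_b\le2e^{-b\rho^2/2}$.

The reduction above, with $K=2$, now excludes every exponent in $[1,\log2/\log(1/\rho_b))$. For large $b$ this interval contains $e^{b\rho^2/3}$, which proves Theorem 5(a). Taking $b=O(\log n)$ makes $\rho_b^T\ge1/2$. The reduction from 3-SAT then has polynomial size, which proves Theorem 5(b). $\square$

### 4.3 Proof of Theorem 4(b)

Let $A$ be a zero-one matrix with $n$ rows, $v\le3n$ columns and at most three ones in each row. Under ETH, deciding whether $A\xi=\mathbf 1$ for some $\xi\in\{0,1\}^v$ is impossible in time $O(2^{c_0n})$, for some $c_0>0$. This follows from sparsification [Impagliazzo et al., 2001] and the linear-size reduction to one-in-three satisfiability [Schaefer, 1978].

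As in the classical reduction to subset sum, pack the rows into $G=\lceil n/m\rceil$ batches. Multiply the $j$th row of each batch by $4^{-j}$, $j\le m$, and add. This gives equations $\sum_io_{gi}\xi_i=t_g$, with $o_{gi}\ge0$ and $\sum_io_{gi}<1$. There are no carries, so a zero-one vector that is not a solution violates some equation by at least $4^{-m}$.

Introduce running sums $R_{ig}\in[0,1]$, with $R_{0g}=0$, and let the $\xi_i$ range over $[0,1]$. Define

$$\mathcal E=\sum_i\xi_i(1-\xi_i)+\sum_{i,g}(R_{ig}-R_{i-1,g}-o_{gi}\xi_i)^2+\sum_g(R_{vg}-t_g)^2.$$

If a solution exists, $\mathcal E$ has a zero. Conversely, put $\eta=4^{-m}/(v+4)$ and suppose $\mathcal E\le\eta^2$ at some point. Each $\xi_i$ is then within $2\eta$ of $\{0,1\}$. After rounding, every equation holds to within $(v+3)\eta<4^{-m}$, so a solution exists.

List the variables in blocks $(\xi_i,R_{i1},\dots,R_{iG})$ and identify them with successive coordinates of $X_1,X_2,\dots$. Then $T=O(n^2)$, and each monomial of $\mathcal E$ spans at most $w'=G/r+2$ time steps. Write $\mathcal E=\text{const}+\sum_\mu c_\mu\mu(x)$, and let $P=\mathrm{poly}(n)$ bound $1+\sum_\mu|c_\mu|$.

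Put $B=n^4/\eta^2$, $D=\lceil4B^2P^2\rho^{-w'}\rceil$ and $\theta_\mu=-Bc_\mu/D$. Then $|\theta_\mu|\le\rho^{w'}/4$. By (6), there is a probe with affine functions whose report has mean $\theta_\mu\mu(X)$: put one variable in $\varphi_s$ and the other, if any, in $\varphi'$.

Use $D$ such probes for each monomial, all reporting $+1$. We have $D\sum_\mu\theta_\mu^2\le1$, and $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$. So the likelihood is within a factor $e$ of a known constant times $\int e^{-B\mathcal E}dx$.

If there is no solution, this integral is at most $e^{-n^4}$. If there is one, then $\mathcal E\le1/B$ within distance $1/(2BP)$ of a zero, and the integral is at least $e^{-O(n^3)}$. For large $n$, the likelihood decides the instance.

Finally, $d\le\mathrm{poly}(n)\,256^m\rho^{-w'}$. Taking $m=\lceil\sqrt{\lambda n/r}\rceil$ gives $r\log^2d/\lambda\le49n$ for large $n$. A sufficiently small absolute $c$ would therefore contradict ETH. $\square$

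### 4.4 Proof of Theorems 4(c) and 5(c)

We use masked partial sums, as in the randomised encodings of Applebaum et al. [2006]. Write the LPN instance multiplicatively, with labels $l_i=e_i\prod_ts_t^{A_{it}}$. Let $U_t^i$, for $t\le n$ and $i\le20n$, be independent fair signs, with $U_0^i=1$. Define the *checks*

$$C_t^i=U_{t-1}^iU_t^is_t^{A_{it}},\qquad C_*^i=U_n^ie_i.$$

The $C_t^i$ are independent fair signs, independent of $(s,e)$, and $C_*^i=l_i\prod_tC_t^i$. Hence the checks can be simulated exactly from the labels. They also determine the labels. Since the rate $1/20$ is below the capacity of the binary symmetric channel with noise $1/4$, they determine $s$ with probability $1-o(1)$.

It suffices to build a model whose hidden path contains $s$, and whose data can be simulated from the checks and reveal them with probability $1-o(1)$. A posterior draw then contains $s$ with probability $1-o(1)$. An algorithm that smooths on average therefore recovers $s$ with probability at least $1/2-o(1)$.

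***Three levels.*** Take $X_t=s_t$, and use one group from Section 4.2 for each $i$, with $\varphi_t=s_t^{A_{it}}$. The middle report is $C_*^i$. By (7), the leaf reports are independent noisy copies of the $C_t^i$. With $b=O(\log n)$, majority votes reveal all of them with probability $1-o(1)$. Here $T=n$ and $d=O(n\log n)$, which proves Theorem 5(c).

***A continuous top level.*** Represent each $e_i$ by two fair signs, with $e_i=-1$ when both equal $-1$. List the blocks $(s_t,U_t^1,\dots,U_t^{20n})$, followed by these pairs. Identify the list with the first $m$ binary digits of successive coordinates of $X_1,X_2,\dots$, keeping each pair within one time step. Then $T=O(n^2)$.

Each check is a product of at most three sign-valued functions $\chi$ of the digits of single states. These states span $w'=O(1+n/(rm))$ time steps.

Let $\tau(x)$ be the least distance of a coordinate of $x$ from $2^{-m}\mathbb Z$. It is independent of the digits, and each $\tau\chi$ is 1-Lipschitz. By (6), a probe can report any check with mean equal to that check times a positive factor that depends on $X$ only through the offsets. The reduction samples the offsets itself, so it can simulate the reports from the checks.

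With probability $1-o(1)$, every offset is at least $2^{-m}n^{-3}$. The factor is then at least $\frac12\rho^{w'}8^{-m}n^{-9}$. Thus $\mathrm{poly}(n)\,64^m\rho^{-2w'}$ probes per check reveal all checks by majority vote.

With $m=\lceil\sqrt{\lambda n/r}\rceil$, we obtain $r\log^2d/\lambda\le C'n$ for large $n$, where $C'$ is absolute. This proves Theorem 4(c). $\square$
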